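\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MAP}{\epsilon_{\mathrm{MAP}}}

\title{\bfseries Learning latent variables that cast no shadow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits of a random low-density parity-check code can be hidden from a learner who sees only $\OO(\log n)$ random codewords. Lucas and Krotov showed that a thresholded Dense Associative Memory discovers a small fraction of latent bits, through the shadows that they cast on low-order correlations. We prove that shadows are not needed. For regular codes of any rate above $1/2$ and large enough degree, with bits hidden at random, the true code is the unique regular explanation of the data with the fewest latent variables. This holds up to the erasure threshold of optimal decoding, beyond which the latent bits are undetermined even when the code is known. In particular, nearly half of all bits may be latent. At rates of at least $14/15$, uniqueness holds for every latent set that can be decoded robustly, however it is chosen. This includes data sets in which any $cn$ observed bits are exactly independent, so that every Hebbian coupling of sublinear order is pure noise. The results concern sample complexity: the learner is an exhaustive search.
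\end{abstract}

\tableofcontents

\section{Introduction}
Models of complex data often introduce latent variables, which are never observed but which make the rules behind the data sparse. One would like to know whether these variables belong to the data or to the model. If two equally economical models fit the same small training set, must they have found the same latent variables?

Lucas and Krotov \cite{LK} proposed a setting in which this question is precise. The data are random codewords of a random low-density parity-check (LDPC) code of length $n$, with some bits withheld. They showed that a thresholded version of Dense Associative Memory \cite{KH}, called TDenseAM, recovers the withheld bits from $\OO(\log n)$ patterns if there are fewer than $\gamma n$ of them. The learner looks for \emph{shadows}: short parity-checks among observed bits, formed by adding two checks that share a latent bit. The constant $\gamma$ is set by the expansion of the code, and is $\OO(1/m)$ for checks of weight $m$. They left open whether much better ways of finding latent variables exist.

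There is one evident limit. A latent bit is an erased bit, and a learner cannot do better than a decoder who is handed the code. At fixed rate $R$ and large $m$, such a decoder tolerates a latent fraction close to $1-R$. In most of the range between $1/m$ and $1-R$ there are almost no shadows.

In this paper we show that, for random regular codes of rate above $1/2$ and large degree, this evident limit is the only one. Below the threshold of the optimal decoder, $\OO(\log n)$ patterns determine the number of latent bits, every parity-check, and the value of every latent bit in every pattern. The learner is told only the two degrees of the code. At high rate we also allow adversarial latent sets, some of which remove all correlations of order up to $cn$ from the observed bits.

Several earlier results are close to ours. Without latent bits, logarithmic sample complexity for LDPC codes is due to Cluzeau and Tillich \cite{CT}. With latent bits, the closest result is that of \cite{LK}. Other guarantees for latent models rest on local influences \cite{BKM,BB}, on low-order moments \cite{AHJK}, or on conditional independence given the latent state \cite{AMR}. None of these tools is available here. We argue instead by compression: a code with a second sparse explanation has a shorter description than a random code can have. This adapts the sparse-basis encoding of low-rank matrices of Golovnev, Regev and Weinstein \cite{GRW}. Our local analysis develops the shadow idea of \cite{LK}, which we use to compare two explanations with each other.

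The algorithm of \cite{LK} runs in polynomial time, and ours does not. What we establish is which latent structure the data determine, and from how many patterns.

\section{Basics of latent associative memory}\label{sec:basics}
A binary matrix $H$ is $(\Delta,m)$-\emph{regular} if its columns (bits) have weight $\Delta$ and its rows (checks) have weight $m$. With $n$ bits, it has
\begin{equation}
\N=\rho n,\qquad \rho:=\Delta/m
\end{equation}
checks, and the code $\ker H$ has design rate $1-\rho$. We say that $H$ has \emph{full rank} if its rows are linearly independent over $\F$, apart from the vanishing of their total sum, which is forced when $\Delta$ is even.

We choose $H$ uniformly among $(\Delta,m)$-regular matrices, and draw $P$ independent uniform codewords $b^1,\ldots,b^P$. The bits are divided into an observed set $V$ and a latent set $L$ of size $\ell$. The learner sees the bits in $V$ only. TDenseAM forms the Hebbian couplings
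\begin{equation}\label{eq:hebb}
T_I=\frac1P\sum_{\mu=1}^P\prod_{i\in I}(-1)^{b_i^\mu},\qquad I\subseteq V,
\end{equation}
and keeps those which exceed a threshold. A parity-check is a coupling with $T_I=1$. To introduce latent variables is to append new bits to the patterns, so that more couplings of order $m$ reach this value.

Accordingly, an \emph{explanation} of the data consists of a set $L'$ of new bits, a $(\Delta,m)$-regular matrix $H'$ of full rank on the bits $V\sqcup L'$, and a completion of each observed pattern to a codeword of $H'$. The rank condition prevents one from fitting arbitrary data by repeating checks. We assume no randomness or expansion of $H'$. Two explanations are \emph{equivalent} if they differ only in the names of their latent bits and checks.

We say that $L$ is \emph{identified} if every explanation with $|L'|\le\ell$ is equivalent to the true one. In that case, the learner who returns an explanation with the fewest latent bits recovers everything.

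\section{LDPC codes and erasures}
Write $H_L$ for the submatrix of latent columns. A decoder who knows $H$ can fill in the latent bits exactly when $\ker H_L=0$. We use a robust form of this condition: $L$ is $\kappa$-\emph{decodable} if
\begin{equation}\label{eq:decodable}
|H_Lh|\ge\kappa|h|\qquad\text{for all }h\in\F^L,
\end{equation}
where $|\cdot|$ is the Hamming weight. The constant $\kappa>0$ can be arbitrarily small.

Suppose that each bit is latent independently with probability $\epsilon$. There are two classical thresholds \cite{RU,MMU}. The peeling decoder, which repeatedly solves a check containing a single unknown, succeeds up to
\begin{equation}
\epsilon_{\mathrm{BP}}=\min_{0<x\le1}\frac{x}{(1-(1-x)^{m-1})^{\Delta-1}}\le\frac{\ee\ln\Delta}{m-1}.
\end{equation}
A bit with a shadow is the single unknown in several checks, so uncovering bits one shadow at a time cannot go past $\epsilon_{\mathrm{BP}}$. The optimal (maximum a posteriori) decoder succeeds up to a larger threshold $\MAP$. As the degrees grow at fixed rate,
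\begin{equation}
\epsilon_{\mathrm{BP}}\to0,\qquad \MAP\to\rho .
\end{equation}

\section{Discovering latent variables without shadows}
We now summarize the results and give an informal account of why they hold. The formal statements and proofs are in Appendix \ref{app:learning}.

Fix any rate above $1/2$, and take the degrees large. We prove that a random latent set is identified whenever
\begin{equation}
\epsilon<\MAP,\qquad P\ge A\log_2n,
\end{equation}
where $A$ does not depend on $n$ (Theorem \ref{thm:random}). The threshold in $\epsilon$ is exact, and the number of patterns is optimal up to the value of $A$. If $\Delta\ge6$ and $m\ge15\Delta$, then \emph{every} $\kappa$-decodable set is identified (Theorem \ref{thm:all}). For $m=15\Delta$ and large $\Delta$, some of these sets leave any $cn$ observed bits exactly independent (Theorem \ref{thm:invisible}). Each coupling \eqref{eq:hebb} of order at most $cn$ then has the same law as for random bitstrings.

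Suppose that two explanations fit the same patterns. There are only $n^{\OO(n)}$ sparse matrices, so after $A\log_2n$ patterns the two codes must nearly agree on the observed bits. Glue them together:
\begin{equation}\label{eq:glued}
M=\begin{pmatrix}H_V&H_L&0\\H'_V&0&H'_{L'}\end{pmatrix}.
\end{equation}
Near agreement means that $M$ has rank at most about $\N+\ell$. Its column space $K$ is then spanned by the latent columns together with about $\N-\ell$ observed columns. These contain about $2\Delta\N$ nonzero entries.

Every other column is a sparse vector of $K$. After a slight enlargement, any subspace has only $\OO(n)$ sparse vectors that cannot be split into smaller ones. If the observed columns did not split, each could be specified by one index into this list. The number of possible $H$ would be roughly
\begin{equation}\label{eq:heuristic}
n^{2\Delta\N+n},\quad\text{out of a total of }n^{\Delta n}.
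\end{equation}
For $\rho<1/2$ and large $\Delta$, this is a negligible fraction. So for a random $H$ the columns must split.

A finer count shows that they split almost entirely into pairs, each consisting of a check of $H$ and a check of $H'$. These pairs are the desired renaming. The count works when the set of unpaired checks is large. When it is small it expands, and then the shadows of the two explanations can be compared to produce another pair. Finally, we repeat this local argument with bits and checks exchanged, which turns approximate agreement into exact agreement.

\section{Outlook}
For the codes studied here, sparsity alone singles out the latent representation. It does so from logarithmically many examples, even where low-order correlations carry no information about it.

We leave three questions open. First, the count \eqref{eq:heuristic} stops at rate $1/2$, where the latent part of a rival explanation holds as much information as the observed part of the code. We do not know whether uniqueness persists at lower rates. Second, our constant $A$ is not sharp. Third, we know of no polynomial-time learner between $\epsilon_{\mathrm{BP}}$ and $\MAP$. The absence of correlations suggests that there may be none, but we have not proved a computational lower bound.

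\appendix

\section{Review of random codes}\label{app:review}
We identify binary vectors with their supports. The set of checks is $C$, column $i$ of $H$ is $H_i$, and $k=\dim\ker H$. In the Tanner graph, $\partial S$ is the set of neighbors of $S$, and $e(F,S)$ is the number of edges between $F$ and $S$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. Throughout, $\Delta\ge6$ and $m\ge2\Delta$.

\subsection{Expansion}
The configuration model produces a simple graph with probability bounded away from zero, and that graph is then uniform. Statements that hold w.h.p. can therefore be proved in the configuration model. It also follows that the number of $(\Delta,m)$-regular matrices is
\begin{equation}\label{eq:total}
\Theta(1)\,\frac{(\Delta n)!}{\Delta!^{\,n}\,m!^{\,\N}}=n^{\Delta n}\ee^{\OO(n)}.
\end{equation}

\begin{prop}\label{prop:random}
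Let $\gamma=m^{-20}$ and fix any $D$. The following hold w.h.p.
\begin{itemize}
\item[(R1)] No subgraph on at most $D$ vertices has more edges than vertices. Only $\mathrm{o}(n)$ bits lie on 4-cycles.
\item[(R2)] Every set $S$ of at most $\gamma n$ bits has $|\partial S|\ge(\Delta-\frac54)|S|$. Every set $F$ of at most $\gamma n$ checks has $|\partial F|\ge(m-\frac54)|F|$.
\item[(R3)] $H$ has full rank, and every $u$ in its row space is a sum of at most $|u|/\kappa_0$ rows, where $\kappa_0=\kappa_0(\Delta,m)>0$.
\item[(R4)] If $\ln(2\ee\Delta)\le m/25$, every $F\subseteq C$ with $|F|\le n/2m$ has $|\partial F|\ge0.53\,m|F|$.
\item[(R5)] If $m\ge15\Delta$, then $e(F,L)\le m|F|/2$ for every $F\subseteq C$ with $|F|\ge n/2m$ and every set $L$ of at most $\N$ bits.
\end{itemize}
\end{prop}
The hypothesis of (R4) follows from that of (R5). It also holds for all $m\ge2\Delta$ once $\Delta$ is large. It implies $m\ge87$.

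\begin{proof}
A fixed graph with $v$ vertices and $e$ edges appears $\OO(n^{v-e})$ times in expectation, which gives (R1).

(R3) follows from the check soundness theorem of \cite[Appendix A]{LK}. It states that for $2<\Delta<m$, w.h.p., every $s\in\F^C$ has $|H^{\mathsf T}s|\ge\kappa_0|s|$ if $\Delta$ is odd, and $|H^{\mathsf T}s|\ge\kappa_0\min(|s|,\N-|s|)$ if $\Delta$ is even.

For (R2), expose one at a time the at most $ms$ edges leaving $s\le\gamma n$ vertices on one side. Each reaches a previously reached vertex with probability at most $2ms/n$. The expected number of sets with at least $5s/4$ such repeats is at most
\[
\left[\frac{\ee n}{s}\left(\frac{2\ee m^2s}{n}\right)^{5/4}\right]^s .
\]
The bracket is below $1/2$ and tends to zero for fixed $s$, so the sum over $s$ tends to zero.

For (R4), put $f=|F|$, $x=mf/n\le\frac12$ and $u=\lfloor0.53mf\rfloor$. The expected number of $F$ with $|\partial F|\le u$ is at most $\binom{\N}{f}\binom nu(u/n)^{mf}\le \ee^{mf\psi(x)}$, where
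\[
\psi(x)=0.53+0.47\ln(0.53x)+m^{-1}\ln(\ee\Delta/x).
\]
This function is increasing, tends to $-\infty$ as $x\to0$, and has $\psi(\frac12)<-0.05$. The sum over $f$ again tends to zero.

For (R5) we may take $|L|=\N$. The expected number of violations with $|F|=f$ is at most $\binom n{\N}\binom{\N}f2^{mf}\rho^{mf/2}$. Since $n\le2mf$, its logarithm divided by $mf$ is at most
\[
2\rho\ln(\ee/\rho)+m^{-1}\ln(2\ee\Delta)+\tfrac12\ln(4\rho)\le0.50+0.04-0.66<0.\qedhere
\]
\end{proof}

By (R2), a set $h$ of at most $\gamma n$ bits has at least $(\Delta-\frac52)|h|$ neighbors that meet it exactly once. Hence
\begin{equation}\label{eq:small}
|Hh|\ge|h|\qquad\text{if }|h|\le\gamma n.
\end{equation}
In the same way, (R2) and (R3) show that the row space contains no vector of weight two.

\subsection{The erasure threshold}
We quote the following result \cite{MMU}, \cite[Chapter 3]{RU}.

\begin{thm}\label{thm:map}
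Let each bit belong to $L$ independently with probability $\epsilon$. Then $n^{-1}\dim\ker H_L$ converges in probability to a limit which is zero for $\epsilon<\MAP$ and positive for $\epsilon>\MAP$. Here $\MAP=x/(1-(1-x)^{m-1})^{\Delta-1}$, where $x$ is the unique root in $(0,1]$ of
\[
x-\rho+(1-x)^{m-1}\left[(\Delta-1)x+\rho(1-x)\right].
\]
\end{thm}

This polynomial is positive at $x=\rho$. At $x=\rho(1-\Delta^{-2})$ it is at most $\rho(\Delta\ee^{-\Delta/2}-\Delta^{-2})$. So for large $\Delta$, uniformly in $m$,
\begin{equation}\label{eq:mapbound}
\MAP\ge\rho(1-\Delta^{-2}).
\end{equation}

\begin{prop}\label{prop:decodable}
Let $0<\epsilon<\epsilon'<\MAP$, and let $0<\kappa\le1$ satisfy $\kappa\ln(\ee/\kappa)<\gamma\ln(\epsilon'/\epsilon)$. A random latent set of density $\epsilon$ is $\kappa$-decodable w.h.p.
\end{prop}
\begin{proof}
Choose $L^+$ with density $\epsilon'$, and form $L$ by keeping each of its bits with probability $\epsilon/\epsilon'$. By Theorem \ref{thm:map}, w.h.p. at most $(\ee/\kappa)^{\kappa n}2^{\mathrm{o}(n)}$ vectors $h\subseteq L^+$ have $|Hh|\le\kappa n$. Each one with $|h|>\gamma n$ lies inside $L$ with probability at most $(\epsilon/\epsilon')^{\gamma n}$, so w.h.p. none does. Smaller $h$ are covered by \eqref{eq:small}.
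\end{proof}

\section{Matching two codes}\label{app:matching}
This appendix contains the local argument. It is deterministic, and will be used twice.

A Tanner graph can be read as a system of \emph{points} and \emph{blocks} in two ways. Either the points are checks and the blocks are columns, or the points are bits and the blocks are rows. Each block has $w$ points and each point lies in $d$ blocks, where $(w,d)=(\Delta,m)$ or $(m,\Delta)$ respectively. In both cases $w,d\ge6$.

Let $(X,\G)$ be either reading of a graph obeying (R1). In this appendix, ``bounded'' and $\OO(\cdot)$ refer to constants that depend only on $\Delta$, $m$ and a parameter $\kappa>0$. We take $D$ in (R1) large enough in terms of these.

\subsection{Short relations}
\begin{lem}\label{lem:sums}
A sum of a bounded number $j$ of distinct blocks has weight at least $(w-2)j$. In particular, such a sum determines its blocks. It has at most one block if its weight is at most $w$, and at most two if its weight is at most $2w-2$.
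\end{lem}
\begin{proof}
If the blocks cover $p$ points, (R1) gives $wj\le p+j$. At least $2p-wj\ge(w-2)j$ points are covered exactly once.
\end{proof}

\begin{lem}[Four shadows locate a point]\label{lem:shadow}
Let $a_1,\ldots,a_4$ be distinct sets of $w-1$ points with $a_1+\cdots+a_4\ne0$. Suppose each $a_i+a_j$ is a bounded sum of blocks. Then there are a point $x$ and distinct blocks $g_1,\ldots,g_4$ containing it, with $a_i=g_i\setminus\{x\}$.
\end{lem}
\begin{proof}
Let $h_i\subseteq\G$ be the bounded set of blocks with sum $a_1+a_i$. By Lemma \ref{lem:sums}, the $h_i$ are four vertices of the cube $\F^{\G}$ at pairwise distance 1 or 2. Their sum is nonzero. Vertices whose weights have opposite parity are adjacent.

If there are two vertices of each parity, they form a square and sum to zero, which is excluded. If the split is one against three, relabel so that $a_i=a_1+g_i$ for $i=2,3,4$. Then $|a_1\cap g_i|=w/2$. Applying (R1) to $a_1$ and these three blocks gives $3w/2\le w+2$, which is false.

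So all distances equal 2, and $h_2,h_3,h_4$ are pairwise intersecting sets of size two. They do not form a triangle, as their sum is nonzero. Thus $h_i=\{g_1,g_i\}$ for distinct blocks $g_1,\ldots,g_4$. With $z=a_1+g_1$ we have $a_i=z+g_i$ for all $i$, and therefore $|z\cap g_i|=(|z|+1)/2$. Now (R1) gives $2(|z|+1)\le|z|+4$. Since $|z|$ is odd, $z$ is a single point.
\end{proof}

The next lemma says that a few extra linear relations can only create short relations in a few places.

\begin{lem}\label{lem:local}
Let $U_0$ be the span of $\G_0\subseteq\G$, and suppose each $u\in U_0$ is a sum of at most $|u|/\kappa$ blocks of $\G_0$. Let $U_0\subseteq U\subseteq\F^X$ with $\dim U/U_0\le q$. There is a set $B$ of $\OO(q)$ points such that every $u\in U$ with $|u|\le4w$ and $u\cap B=\emptyset$ is a bounded sum of blocks of $\G_0$.
\end{lem}
\begin{proof}
A chain is a sequence of blocks in which consecutive blocks intersect. The distance between two sets of points is the least number of blocks in a chain joining them, or zero if they intersect. Fix an integer $r>4w/\kappa$. Choose a maximal family $\{u_i\}$ of vectors in $U\setminus U_0$, of weight at most $4w$, at pairwise distance more than $2r$. Let $B$ consist of the points within distance $2r$ of the family. By maximality, $B$ meets every vector of $U\setminus U_0$ of weight at most $4w$. It suffices to show that the family has at most $q$ members.

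Otherwise there is a minimal nonempty $I$ with $\sum_{i\in I}u_i\in U_0$. Write this vector as the sum of a set $h\subseteq\G_0$ with $|h|\le4w|I|/\kappa$. Fix $i\in I$, and consider the connected components of $h$ that meet $u_i$. If they met no other $u_j$ with $j\in I$, their sum would be $u_i$, which is not in $U_0$. So $h$ contains a chain of more than $2r$ distinct blocks starting at $u_i$. The first $r$ blocks of these chains are disjoint for different $i$. Hence $|h|\ge r|I|$, a contradiction.
\end{proof}

\subsection{The unmatched set cannot expand}
Let $(X',\G')$ be any system with the same degrees $w,d$, and with $|X'|\le|X|$. Suppose that some blocks $g'\in\G'$ are \emph{paired} with distinct blocks $\tau(g')\in\G$. Let $\G_0$ and $\G_0'$ be the sets of unpaired blocks, and put $\tau(g')=0$ for $g'\in\G'_0$.

Suppose also that each point of $X\sqcup X'$ carries a \emph{label} $y(x)$ in a vector space over $\F$. We extend $y$ additively to sets, and require that
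\[
y(g)=0\quad(g\in\G_0),\qquad y(g')=y(\tau(g'))\quad(g'\in\G').
\]
Let $U_0$ be the span of $\G_0$, and let $U=\{u\subseteq X:y(u)=0\}$. A \emph{matching} is an injective partial map $\pi$ from $X'$ to $X$ which preserves labels.

\begin{prop}\label{prop:matching}
Assume the following.
\begin{itemize}
\item[(M1)] Each $u\in U_0$ is a sum of at most $|u|/\kappa$ blocks of $\G_0$.
\item[(M2)] $\dim U/U_0\le q$.
\item[(M3)] The linear dependencies among $\G'_0$ form a space of dimension at most $q$, or the only one is that all blocks of $\G'$ sum to zero.
\end{itemize}
Let $\pi$ be a maximal matching, with unmatched sets $F\subseteq X$ and $F'\subseteq X'$, and put $f=|F|$. Then:
\begin{itemize}
\item[(a)] There is a set $B$ of $\OO(q)$ points such that every nonzero $u\in U$ of weight at most $w$ avoiding $B$ is a block of $\G_0$.
\item[(b)] All but $df+\OO(q)$ blocks of $\G'$ are carried by $\pi$ onto distinct blocks of $\G$, with paired blocks going to their partners and unpaired blocks to unpaired blocks.
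\item[(c)] At most $\frac{d+3}{2}f+\OO(q)$ blocks of $\G$ meet $F$.
\end{itemize}
\end{prop}
\begin{proof}
Take $B$ from Lemma \ref{lem:local}. Then (a) follows from Lemma \ref{lem:sums}. Let $B^+$ be the union of the blocks that meet $B$. Call $g'\in\G'$ \emph{spoiled} if $\pi(g'\setminus F')$ or $\tau(g')$ meets $B^+$. There are $\OO(q)$ spoiled blocks.

Put $f'=|F'|\le f$. Call $x'\in F'$ a \emph{duplicate} if $y(x')=y(x)$ for some $x\in X\setminus B$. By maximality, $x\notin F$. Let $f_1$ be the number of duplicates. Extend $\pi$ by sending each duplicate to such an $x$, and then extend it linearly. The resulting map has a kernel of dimension $f_1$.

\emph{Good blocks.} Call an unspoiled $g'$ \emph{good} if $g'\cap F'$ is empty or is a single duplicate. Then $u=\pi(g')$ has weight $w$ or $w-2$, and avoids $F$. The vector $u+\tau(g')$ lies in $U$ and avoids $B$, so it is a bounded sum of unpaired blocks. By Lemma \ref{lem:sums}, $u$ is a single block. It equals $\tau(g')$ if $g'$ is paired, and is unpaired otherwise.

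Two good blocks avoiding $F'$ have the same image only if they are unpaired and equal as sets. By (M3), deleting at most $q$ blocks removes these coincidences. This proves (b).

\emph{Shadows.} Let $x'\in F'$, and suppose four unspoiled blocks $g'_1,\ldots,g'_4$ meet $F'$ exactly in $x'$. Put $a_i=\pi(g'_i\setminus\{x'\})$ and $\tau_i=\tau(g_i')$. Then $y(a_i+\tau_i)=y(x')$ for each $i$, so Lemma \ref{lem:local} gives
\begin{equation}\label{eq:shadows}
a_i+a_j=\tau_i+\tau_j+(\text{a bounded sum of unpaired blocks}).
\end{equation}
If two of the $a_i$, or all four, sum to zero, then \eqref{eq:shadows} and Lemma \ref{lem:sums} show that the corresponding $g'_i$ are unpaired. They form a dependency in $\G'_0$. Different $x'$ give disjoint dependencies, so by (M3) this happens for at most $q$ points.

For any other $x'$, Lemma \ref{lem:shadow} gives $a_i=g_i\setminus\{x\}$. By \eqref{eq:shadows} and the uniqueness of bounded sums, the paired blocks among $g_i,g_j$ are exactly the nonzero vectors among $\tau_i,\tau_j$. Using two values of $j$, we find that $\tau_i=g_i$ if $g_i$ is paired, and $\tau_i=0$ if not. In either case $y(g_i+\tau_i)=0$, so $y(x')=y(x)$. Moreover $x\notin B$, because $a_1$ avoids $B^+$. Hence $x'$ is a duplicate.

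\emph{Counting.} Let $n_1$ be the number of unspoiled blocks that meet $F'$ in a single point which is not a duplicate. We have shown that $n_1\le3(f'-f_1)+dq$. At most $(df'-n_1)/2$ blocks meet $F'$ more than once. So the number of blocks that are not good is at most
\[
\tfrac d2f'+\tfrac32(f'-f_1)+\OO(q).
\]
The number of distinct images of the unpaired good blocks is at least the rank of those images. By (M3), this falls short of the number of such blocks by at most $f_1+q$, apart from one case treated below. Paired good blocks have distinct images, and all images avoid $F$. Since $|\G|-|\G'|=\frac dw(f-f')$, the number of blocks meeting $F$ is at most
\[
\tfrac dw(f-f')+\tfrac d2f'+\tfrac32(f'-f_1)+f_1+\OO(q)\le\tfrac{d+3}2f+\OO(q).
\]
The remaining case is that the second alternative of (M3) holds and every block of $\G'$ is good. The same count then gives $\frac dw(f-f')+f_1+1\le\frac d2f+1$. This proves (c) when $f\ge1$, and for $f=0$ there is nothing to prove.
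\end{proof}

\section{Learning latent variables}\label{app:learning}
We now state and prove the main results. Recall from Section \ref{sec:basics} that $L$ is identified if every explanation with at most $|L|$ latent bits is equivalent to the true one.

\begin{thm}[Exact threshold]\label{thm:random}
For every $\rho_0<1/2$ there is a $\Delta_0$ with the following property. Suppose that $\Delta\ge\Delta_0$ and $\Delta/m\le\rho_0$, or that $\Delta\ge6$ and $m\ge15\Delta$. Let each bit be latent independently with probability $\epsilon$.
\begin{itemize}
\item[(a)] If $\epsilon<\MAP$, there is $A=A(\Delta,m,\epsilon)$ such that $L$ is identified w.h.p. when $P\ge A\log_2n$.
\item[(b)] If $\epsilon>\MAP$, then w.h.p. each observed pattern has $2^{\Omega(n)}$ equally likely completions, even given $H$.
\item[(c)] If $\epsilon<\MAP$ and $P\le(\Delta-2)\log_2n$, every learner fails w.h.p. to recover $H$ up to equivalence.
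\end{itemize}
\end{thm}

\begin{thm}[Arbitrary latent sets]\label{thm:all}
Let $\Delta\ge6$, $m\ge15\Delta$ and $\kappa>0$. There is $A=A(\Delta,m,\kappa)$ such that, if $P\ge A\log_2n$, then w.h.p. all $\kappa$-decodable sets are identified simultaneously.
\end{thm}

\begin{thm}[No shadows]\label{thm:invisible}
Let $m=15\Delta$ with $\Delta$ sufficiently large. There are $\kappa,c>0$ such that w.h.p. the code has a $\kappa$-decodable set $L$ for which any $cn$ observed bits of a random codeword are independent and uniform.
\end{thm}

To treat the first two theorems together, call a $\kappa$-decodable set $L$ \emph{admissible} in either of two cases:
\begin{itemize}
\item[(I)] $m\ge15\Delta$.
\item[(II)] $\rho\le\rho_0$, $\Delta\ge\Delta_0(\rho_0)$, and
\begin{equation}\label{eq:typical}
\N-\ell\le\frac{2\N}{\Delta^2},\qquad \sum_{c\in C}\max\left(0,\;e(c,L)-\Delta-\Delta^{2/3}\right)\le\frac{\N}{\Delta}.
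\end{equation}
\end{itemize}
We show that w.h.p. every admissible set is identified. We will choose a small $\delta>0$ depending on $\Delta,m,\kappa$, and take $A=(m+3\Delta)/\delta$. The constants in $\OO(\delta n)$ do not depend on $\delta$.

\subsection{What the patterns guarantee}
The patterns enter through an Occam's razor bound \cite{BEHW}. A \emph{modification of size $t$} of $H$ is obtained as follows. Delete $t$ rows, and a set $S$ of bits that occur only in those rows. Then add at most $|S|$ new bits and at most $t$ new rows of weight $m$. A codeword of $H$ \emph{survives} if its restriction to the retained bits extends to a codeword of the new matrix.

\begin{prop}\label{prop:occam}
If $P\ge A\log_2n$, the following hold w.h.p.
\begin{itemize}
\item[(a)] For every $L$ and every explanation with $|L'|\le\ell$, the codewords of $H$ whose observed bits extend to a codeword of $H'$ have codimension at most $\delta n$ in $\ker H$.
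\item[(b)] For every $t\ge1$ and every modification of size $t$ under which all patterns survive, the surviving codewords have codimension at most $\delta t$.
\end{itemize}
\end{prop}
\begin{proof}
Fix $H$. A subspace of codimension $q$ contains all patterns with probability $2^{-Pq}$. For large $n$ there are at most $n^{2\Delta n}$ pairs $(L,H')$, and at most $n^{(m+2)t}$ modifications of size $t$. The failure probability is at most $n^{2\Delta n}2^{-P\delta n}+\sum_{t\ge1}n^{(m+2)t}2^{-P\delta t}$, which tends to zero.
\end{proof}

\subsection{A random code has no short description}
A nonzero vector of a subspace $K$ is \emph{minimal} if none of its nonempty proper subsets lies in $K$. Every vector of $K$ is a disjoint union of minimal vectors. The next lemma is a counting analogue of the pinning lemmas of \cite{Mon,CEGHR}. Its random sampling step is familiar from locally decodable codes \cite{KT}.

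\begin{lem}\label{lem:sunflower}
There is $\Lambda=\Lambda(\Delta,\delta)$ such that any subspace of $\F^Z$, with $|Z|\le n$, can be enlarged by at most $\delta n$ vectors of weight at most $2\Delta$ to a subspace with at most $\Lambda n$ minimal vectors of weight at most $2\Delta$.
\end{lem}
\begin{proof}
Put $\theta=\delta/2$ and $p=\lceil\theta^{-2\Delta}\rceil$. A sunflower is a family of $p$ distinct sets whose pairwise intersections all equal one set $Y$. Its petals are the sets with $Y$ removed. As long as the minimal vectors of weight at most $2\Delta$ contain a sunflower with $Y\ne\emptyset$, add $Y$ to the subspace.

By minimality, $Y$ was not already present. Each petal therefore lies in the new subspace and not in the old one. It follows that petals chosen from different steps are linearly independent.

Let $Q\subseteq Z$ contain each element independently with probability $\theta$. At each step the $p$ petals are disjoint, so $Q$ contains one of them with probability at least $1-(1-\theta^{2\Delta})^p\ge1/2$. By linear independence, this happens for at most $|Q|$ steps. Taking expectations, there are at most $2\theta n=\delta n$ steps.

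At the end, the minimal vectors of weight at most $2\Delta$ through a given element contain no sunflower. The Erd\H{o}s--Rado lemma \cite{ER} states that a family of $j$-element sets with no sunflower has at most $j!(p-1)^j$ members. Summing over $j\le2\Delta$ and over $Z$ finishes the proof.
\end{proof}

\begin{prop}\label{prop:encoding}
Fix $\delta$ and $\Lambda$. W.h.p., $H$ has the following property. Take any partition $V\sqcup L$ of the bits, any set $C'$ with $|C'|\le\N$, and any injective partial map $\pi$ from $C'$ to $C$. Let $K\subseteq\F^{C\sqcup C'}$ be spanned by the columns of $H_L$, the pairs $\{c',\pi(c')\}$, and further vectors of total weight $W$. Suppose that $K$ has at most $\Lambda n$ minimal vectors of weight at most $2\Delta$, and that each $H_i$ with $i\in V$ is the restriction to $C$ of a sum of $p_i\le\Delta$ of them. Then
\begin{equation}\label{eq:gain}
G:=\sum_{i\in V}(\Delta-p_i)\le W+\delta n.
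\end{equation}
\end{prop}
\begin{proof}
We count the matrices $H$ for which there is a violation. In a violation, $W\le\Delta n$. Regard $C'$ as a subset of a second copy of $C$, in which each matched element is the copy of its partner. There are $\ee^{\OO(n)}$ choices for $L$, $C'$, the domain of $\pi$, the numbers $p_i$, and the list of weights of the further (nonzero) vectors.

There are then at most $n^{\Delta\ell}$ choices for $H_L$. Since $2\N\le n$, there are at most $n^W$ choices for the further vectors. These data determine $K$, and with it the list of its minimal vectors. So there are at most $(\Lambda n)^{\sum_ip_i}$ choices for $H_V$. Each choice of the initial data thus accounts for at most
\[
\ee^{\OO(n)}\,n^{\Delta n-G+W}\le\ee^{\OO(n)}\,n^{(\Delta-\delta)n}
\]
matrices. The total is a vanishing fraction of \eqref{eq:total}.
\end{proof}

\subsection{Almost all checks are matched}
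From now on we assume the conclusions of Propositions \ref{prop:random}, \ref{prop:occam} and \ref{prop:encoding}. The rest of the argument for admissible sets is deterministic. Fix an admissible $L$, and an explanation $H'$ with $\ell'\le\ell$ latent bits. Its set of checks $C'$ has size $\N'=\N-\rho(\ell-\ell')$.

Both matrices have full rank, so $\dim\ker H'\le k$. Restriction to $V$ is injective on $\ker H$, by \eqref{eq:decodable}. Proposition \ref{prop:occam}(a) therefore shows that the restriction of $\ker H'$ to $V$ has dimension at least $k-\delta n$. Hence
\begin{equation}\label{eq:nullity}
\dim\ker H'_{L'}\le\delta n.
\end{equation}
It also shows that the glued matrix \eqref{eq:glued} has nullity at least $k-\delta n\ge n-\N-\delta n$. This matrix has $n+\ell'$ columns, so its rank is at most $\N+\ell'+\delta n$. Let $K\subseteq\F^{C\sqcup C'}$ be its column space, enlarged by Lemma \ref{lem:sunflower}. Then $K$ is spanned by vectors of weight at most $2\Delta$, and
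\begin{equation}\label{eq:dimK}
\dim K\le\N+\ell'+2\delta n.
\end{equation}

We apply Proposition \ref{prop:matching} with checks as points and columns as blocks. The label of a check is its class modulo $K$, and $H'_i$ is paired with $H_i$ for $i\in V$. Thus $U_0$ is the column space of $H_L$, of dimension $\ell$, and $U=K\cap\F^C$. The restriction of $K$ to $C'$ contains the column space of $H'$, so
\[
\dim U\le\dim K-(\N'-1)\le\ell+2\delta n+1.
\]
This gives (M2) with $q=3\delta n$. Conditions (M1) and (M3) are \eqref{eq:decodable} and \eqref{eq:nullity}. Fix a maximal matching $\pi$, and let $F,F',f,B$ be as in that proposition.

\begin{prop}\label{prop:almost}
If $\delta$ is small enough, then $f=\OO(\delta n)$.
\end{prop}
\begin{proof}
Suppose first that $f\le n/2m$. Then (R4) and Proposition \ref{prop:matching}(c) give
\[
0.53\,mf\le\tfrac{m+3}2f+\OO(\delta n)\le0.52\,mf+\OO(\delta n),
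\]
as required. We now assume that $f>n/2m=\N/2\Delta$, and derive a contradiction.

For each $i\in V$, partition the glued column $H_i\sqcup H'_i$ into minimal vectors of $K$. Call the parts that meet $C$ \emph{pieces}, and let $p_i$ be their number. Pieces from different columns are counted separately, and each element of $C\sqcup C'$ lies in at most $m$ pieces. The quantity in \eqref{eq:gain} is
\begin{equation}\label{eq:Gpieces}
G=\sum_{\text{pieces }v}\left(|v\cap C|-1\right).
\end{equation}
Discard column $i$ if $H_i$ or $\pi(H'_i\setminus F')$ meets $B$, or if $i$ lies on a 4-cycle of $H$. This removes $\OO(\delta n)$ pieces. We call the others \emph{retained}.

Every retained piece meets $C'$. Otherwise it would be a latent column of $H$, by Proposition \ref{prop:matching}(a), and $i$ would lie on a 4-cycle. So retained pieces have weight at least two. As each glued column has weight $2\Delta$,
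\begin{equation}\label{eq:excess}
\sum_{v\text{ retained}}(|v|-2)\le2G.
\end{equation}
A retained piece that meets $F$ has weight at least three. Indeed, suppose it were $\{c,c'\}$ with $c\in F$. Then $c'$ is matched, by maximality, and $\{c,\pi(c')\}\in U$ contradicts Proposition \ref{prop:matching}(a).

By \eqref{eq:Gpieces}, every $F_1\subseteq F$ satisfies
\begin{equation}\label{eq:incidence}
e(F_1,V)\le G+\#\{\text{retained pieces meeting }F_1\}+\OO(\delta n).
\end{equation}
Together with \eqref{eq:excess}, this gives
\begin{equation}\label{eq:3G}
e(F,V)\le3G+\OO(\delta n).
\end{equation}

Let $K_1$ be spanned by the columns of $H_L$ and the matched pairs. A vector of $K$ that vanishes on $F'$ can be moved into $U$ by adding matched pairs. The kernel of the restriction $K\to\F^{F'}$ is therefore $K_1+U$, and $\dim K/K_1\le f+q$.

\medskip\noindent\emph{Case (I).}
We can complete $K_1$ to $K$ with at most $f+q$ vectors of weight at most $2\Delta$. Proposition \ref{prop:encoding} gives $G\le2\Delta f+\OO(\delta n)$. A decodable set has $\ell\le\N$, so (R5) and \eqref{eq:3G} give
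\[
7.5\,\Delta f\le mf/2\le e(F,V)\le6\Delta f+\OO(\delta n).
\]
For small $\delta$, this contradicts $f>n/2m$.

\medskip\noindent\emph{Case (II).}
We choose a large integer $J$ in terms of $\rho_0$, and then $\Delta_0$ large in terms of $J$. We take $\delta$ so small that each $\OO(\delta n)$ error in the estimates of $G$ and $e(\cdot,V)$ below is at most $f$. By \eqref{eq:typical} and $\N<2\Delta f$, every $F_1\subseteq F$ satisfies
\begin{equation}\label{eq:lower}
e(F_1,V)\ge(m-\Delta)|F_1|-(\Delta^{2/3}+2)f\ge(1-\rho_0)m|F_1|-\frac{mf}J.
\end{equation}

Call a retained piece \emph{light} if its weight is at most $J$. Consider the span of the restrictions of the light pieces to $F'$. Choose $I\subseteq F'$ such that restriction to $I$ maps this span bijectively onto $\F^I$.

We first find a cheaper spanning set for $K$. Add to $K_1$ a set of $|I|$ light pieces with independent restrictions to $F'$. Then add columns of $H'_{L'}$ for as long as the restrictions remain independent. At most $f-|I|$ columns are added. Call the resulting space $K_2$. Then $K_2+U$ contains all columns of $H_L$ and of $H'_{L'}$, which span at least $\ell+\ell'-\delta n$ dimensions by \eqref{eq:nullity}. From \eqref{eq:dimK},
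\[
\dim K/K_2\le\N-\ell+\OO(\delta n),
\]
and $\N-\ell\le4f/\Delta$ by \eqref{eq:typical}. Complete $K_2$ to $K$ with vectors of weight at most $2\Delta$. Proposition \ref{prop:encoding} gives
\begin{equation}\label{eq:Gfine}
G\le J|I|+\Delta(f-|I|)+8f+\OO(\delta n)\le\frac m2(f-|I|)+\frac{mf}J.
\end{equation}
In particular $G\le mf$. By \eqref{eq:excess}, at most $4mf/J$ retained pieces are not light.

To count the light pieces, we run a bounded number of rounds of Gaussian elimination. Start with $E_0=I_0=\emptyset$. At stage $t$, the \emph{type} of a light piece $v$ is
\[
\left(\,|v\cap(F\setminus E_t)|,\ |v\cap(I\setminus I_t)|\,\right).
\]
Choose a maximal family of pieces of type $(1,1)$ whose elements in $F\setminus E_t$ are distinct and whose elements in $I\setminus I_t$ are distinct. Call them \emph{pivots}, and add these elements to $E_t$ and $I_t$ to form $E_{t+1}$ and $I_{t+1}$. Always $|E_t|=|I_t|\le f$. We fix $t<J$ for which $|I_{t+1}\setminus I_t|\le f/J$.

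\begin{lem}\label{lem:pivot}
If $u$ is a sum of at most two light pieces and $u\cap I\subseteq I_t$, then $u\cap F\subseteq E_t$.
\end{lem}
\begin{proof}
For $s=t,t-1,\ldots,1$ in turn, clear the entries of $u$ in $I_s\setminus I_{s-1}$ by adding the corresponding pivots. Each round multiplies the weight by at most $J$. The result has weight at most $2J^J<\Delta$. It is a sum of light pieces that vanishes on $I$, so it vanishes on $F'$. Replace each of its elements in $C'$ by its image under $\pi$. We obtain a vector of $U$ which avoids $B$ and has weight less than $\Delta$. By Proposition \ref{prop:matching}(a), it is zero. None of these operations changed an entry in $F\setminus E_t$.
\end{proof}

Put $F_1=F\setminus E_t$. We sort the light pieces meeting $F_1$ by their type $(i,j)$ at stage $t$, where $i\ge1$.
\begin{itemize}
\item None has $j=0$, by Lemma \ref{lem:pivot}.
\item At most $2mf/J$ have type $(1,1)$. By maximality, each meets $E_{t+1}\setminus E_t$ or $I_{t+1}\setminus I_t$.
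\item At most $f$ have $i\ge2$ and $j=1$. Two such pieces with the same element of $I\setminus I_t$ come from different columns, and agree on $F_1$ by Lemma \ref{lem:pivot}. Their columns would lie on a 4-cycle.
\item At most $\frac m2(|I|-|I_t|)$ have $j\ge2$.
\end{itemize}
Insert these counts, the count of pieces that are not light, and \eqref{eq:Gfine} into \eqref{eq:incidence}. For $m\ge2J$ we obtain
\[
e(F_1,V)\le\frac m2(f-|I|)+\frac m2(|I|-|I_t|)+\frac{8mf}J=\frac m2|F_1|+\frac{8mf}J.
\]
Comparing with \eqref{eq:lower}, we find
\[
f-|I|\le|F_1|\le\frac{18f}{(1-2\rho_0)J}.
\]
For $J$ large in terms of $\rho_0$, \eqref{eq:Gfine} now gives $G\le mf/20$. Then \eqref{eq:3G} gives $e(F,V)\le mf/4$. This contradicts \eqref{eq:lower} applied to $F$ itself.
\end{proof}

\subsection{From approximate to exact recovery}
\begin{prop}\label{prop:exact}
If $\delta$ is small enough, the explanation $H'$ is equivalent to the true one.
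\end{prop}
\begin{proof}
We first show that most latent values are correct. By Propositions \ref{prop:almost} and \ref{prop:matching}(b), there is an injective partial map $\sigma$ from bits of $H'$ to bits of $H$ with $\pi(H'_j)=H_{\sigma(j)}$. Where defined, it fixes observed bits and sends latent bits to latent bits. Since $\ell-\ell'\le f/\rho$, its image omits only $\OO(\delta n)$ bits. If all $m$ bits of a check $c$ lie in the image, their preimages form the check $\pi^{-1}(c)$ of $H'$. This holds for all but $\OO(\delta n)$ checks.

Let $b'^{\mu}$ be the completed patterns of the explanation. Define $h^\mu\in\F^L$ by $h^\mu_j=b^\mu_j+b'^{\mu}_{\sigma^{-1}(j)}$ on the image of $\sigma$, and $h^\mu_j=0$ elsewhere. All the vectors $H_Lh^\mu$ are supported on the same $\OO(\delta n)$ checks. By \eqref{eq:decodable}, every vector in the span of the $h^\mu$ has weight $\OO(\delta n)$. The support of a binary linear space is twice its average weight. So all but $\OO(\delta n)$ of the bits matched by $\sigma$ agree with their partners in every pattern.

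Keep only these pairs, and match every observed bit to itself. Extend to a maximal matching, again called $\sigma$, between bits that agree in every pattern. Let $S\subseteq L$ be the set of unmatched true bits. Then $|S|=\OO(\delta n)\le\gamma n$.

Identify matched bits, and let $t$ be the number of rows of $H$ which are not rows of $H'$. These include every row meeting $S$, so $H'$ is a modification of size $t$. All patterns survive it. Suppose $t\ge1$. By Proposition \ref{prop:occam}(b), the surviving codewords have codimension $q\le\delta t$.

We apply Proposition \ref{prop:matching} a second time, with bits as points, rows as blocks, and no paired blocks. The label of a bit is its coordinate function on the space
\[
\{(b,b')\in\ker H\times\ker H':\ b\text{ and }b'\text{ agree on matched bits}\}.
\]
This space contains each $(b^\mu,b'^{\mu})$. Bits with equal labels therefore agree in every pattern, and $\sigma$ is a maximal matching for these labels. Now $U_0$ is the row space of $H$, and $U$ is the annihilator of the surviving codewords, so (M2) holds with this $q$. Condition (M1) is (R3), and (M3) holds because $H'$ has full rank.

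By (R2) and Proposition \ref{prop:matching}(c),
\[
\left(\Delta-\tfrac54\right)|S|\le\tfrac{\Delta+3}2|S|+\OO(q).
\]
Since $\Delta\ge6$, we get $|S|=\OO(q)$. By Proposition \ref{prop:matching}(b), all but $\OO(q)$ rows of $H'$ are rows of $H$. Also $\N-\N'\le|S|$. Therefore $t=\OO(q)=\OO(\delta t)$, which is impossible for small $\delta$.

So $t=0$ and $S=\emptyset$. The map $\sigma$ is a bijection which fixes the observed bits, carries the checks of $H'$ to those of $H$, and preserves all patterns.
\end{proof}

We have shown that w.h.p. every admissible set is identified. Case (I) is Theorem \ref{thm:all}.

\subsection{Random latent sets}
\begin{proof}[Proof of Theorem \ref{thm:random}]
For $m\ge15\Delta$, part (a) follows from Theorem \ref{thm:all} and Proposition \ref{prop:decodable}. In the other case we first hide more bits. By \eqref{eq:mapbound}, we can choose $\epsilon^+$ with
\[
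\max\left(\epsilon,\ \rho\left(1-\tfrac32\Delta^{-2}\right)\right)<\epsilon^+<\MAP .
\]
Let $L^+\supseteq L$ be a random set of density $\epsilon^+$. By Proposition \ref{prop:decodable}, it is w.h.p. $\kappa$-decodable for some fixed $\kappa>0$. In particular $\epsilon^+\le\rho$.

The first condition of \eqref{eq:typical} holds for $L^+$ by the law of large numbers. Each $e(c,L^+)$ is binomial with mean at most $\Delta$. By the Chernoff bound, each summand in the second condition has mean at most $1/2\Delta$ when $\Delta$ is large, uniformly in $m$. Given $H$, the summands are bounded, and each depends on boundedly many others. Chebyshev's inequality gives the second condition. So w.h.p. $L^+$ is admissible, and hence identified.

An explanation for $L$ with at most $|L|$ latent bits is also an explanation for $L^+$ with at most $|L^+|$ latent bits. It is therefore carried to the true one by a bijection of bits that preserves all patterns. The row space has no vector of weight two, so with probability at least $1-n^22^{-P}$ no two true bits agree in every pattern. The bijection then fixes all of $V$, which proves (a).

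The completions of an observed pattern form a coset of $\ker H_L$, so (b) follows from Theorem \ref{thm:map}.

For (c), condition on $L$, which w.h.p. has $\ell\le\N$. The data take at most $2^{Pn}$ values. An equivalence class contains at most $\N!\,\ell!\le n^n$ matrices. By \eqref{eq:total}, any learner succeeds with probability at most $2^{Pn}n^{n-\Delta n}\ee^{\OO(n)}$, which tends to zero.
\end{proof}

\subsection{Latent sets with no shadows}
\begin{proof}[Proof of Theorem \ref{thm:invisible}]
Suppose that every check contains at least three bits of $L$, and put $c=\kappa_0\gamma$. Let $u\subseteq V$ be a nonzero vector in the row space with $|u|\le cn$. By (R3), it is the sum of a set $F$ of at most $\gamma n$ checks. Every latent bit in $\partial F$ is covered at least twice, so
\[
|\partial F|\le m|F|-\tfrac12e(F,L)\le\left(m-\tfrac32\right)|F|.
\]
This contradicts (R2). Hence no parity-check is supported on $cn$ observed bits, and any $cn$ of them are independent and uniform.

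It remains to find such an $L$ which is decodable. Let $L_0$ be random with density $1/40$. By \eqref{eq:mapbound} and Proposition \ref{prop:decodable} with $\epsilon'=1/20$, it is w.h.p. $\gamma^2$-decodable. A given check has fewer than three bits in $L_0$ with probability $\ee^{-\Omega(m)}$. Let $L_1$ consist of three bits from each such check. By Chebyshev's inequality, $|L_1|\le\ee^{-\Omega(m)}n$ w.h.p. Put $L=L_0\cup L_1$. For $h\subseteq L$ with $|h|>\gamma n$,
\[
|Hh|\ge\gamma^2|h|-(\Delta+1)|L_1|\ge\tfrac12\gamma^2|h|
\]
when $m$ is large, because $\gamma=m^{-20}$. Together with \eqref{eq:small}, this shows that $L$ is $\frac12\gamma^2$-decodable.
\end{proof}

\end{document}
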